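# Simulating the Worst Case: Short Proofs for Anchor Regression with Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Oberst, Thams, Peters and Sontag (2021) showed that a least-squares loss, regularized using one or two noisy proxies of an unobserved variable, equals a worst-case risk under bounded interventions on that variable. We give simpler proofs of both theorems at full strength. With one proxy, we stretch the data along the proxy and observe that this operation is itself the worst-case intervention. The theorem then follows from one Pythagorean identity, used twice. With two proxies, a single moment equation evaluates the regularizer, and the same equation gives the guarantee for targeted shifts. Each proof takes a few lines and invokes no earlier robustness result. The argument also shows that a worst-case distribution can be generated from the observed variables, even when the strength of the underlying intervention is not identifiable.

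## 1 Introduction

A predictor is often needed under conditions that differ from those of its training data. When the difference comes from an intervention on an exogenous *anchor* $A$ in a linear causal model, Anchor Regression (Rothenhäusler et al., 2021) expresses the worst-case risk as a regularized training loss. Oberst et al. (2021) extended this guarantee to anchors that are seen only through noisy proxies.

Their proof expands the loss and the worst-case risk in the structural parameters and matches the two expressions. We instead construct one intervention whose second moment is the bound defining the robustness set, and whose risk is the loss.

**Conceptual example**: Let $X = A+\epsilon_X$, $Y = X+A+\epsilon_Y$ and $W = A+\epsilon_W$, where $A$ and the three noise terms are independent, centered and of unit variance. The linear projections of $A$, $X$ and $Y$ on the proxy $W$ are $W/2$, $W/2$ and $W$. Tripling each projection, while keeping the rest of each variable fixed, gives

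$$A' = A+W, \qquad X' = X+W, \qquad Y' = Y+2W.$$

These variables satisfy the original equations with the original noise: $X' = A'+\epsilon_X$ and $Y' = X'+A'+\epsilon_Y$. By forming $(X',Y')$ we have therefore intervened on $A$ without observing it.

**From an intervention to a guarantee**: The mean squared error of a linear predictor on $(X',Y')$ is its Proxy Anchor Regression loss with $\lambda = 3^2-1$. The risk is nondecreasing in the second moment of the intervention, and $\mathbb E[A'^2]=5$. So this loss is the worst-case risk over interventions with second moment at most $5$.

The general argument is no longer than this example. We cover all three theorems of Oberst et al. (2021), and keep their numbering.

- *Bounded shifts*: Section 3 treats the two main results, for one proxy (Theorem 1) and two proxies (Theorem 2). In each case, one explicit intervention is worst for every linear predictor.
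- *Targeted shifts*: Section 4 obtains Theorem 3 from the equation behind Theorem 2.

Section 5 compares the arguments with earlier ones and credits their ingredients.

## 2 Preliminaries

### 2.1 Notation

All random vectors are columns with finite second moments. We write $S(U) := \mathbb E[UU^\top]$, which is $\mathbb E[U^2]$ for scalar $U$. The relation $C \preceq D$ means that $D-C$ is positive semi-definite. Complete proofs appear in the supplement.

### 2.2 Linear structural causal model

The model contains covariates $X \in \mathbb R^{d_X}$, a target $Y \in \mathbb R$, hidden variables $H \in \mathbb R^{d_H}$ and an unobserved anchor $A \in \mathbb R^{d_A}$.

**Assumption 1** (Linear SCM). The variables satisfy

$$\begin{pmatrix}X\\Y\\H\end{pmatrix} = B\begin{pmatrix}X\\Y\\H\end{pmatrix} + M_A A + \epsilon, \tag{1}$$

where $A$ and $\epsilon$ are centered and independent, and both $\operatorname{Id}-B$ and $S(A)$ are invertible.

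An *intervention* $do(A:=\nu)$ replaces $A$ in (1) by a random or constant vector $\nu$ that is independent of $\epsilon$. The choice $\nu = A$ gives the training distribution.

### 2.3 Risk under interventions

Fix $\gamma \in \mathbb R^{d_X}$, and let $R_\nu$ be the residual $Y-\gamma^\top X$ under $do(A:=\nu)$. Write $R := R_A$ and $\ell_{LS}(\gamma) := \mathbb E[R^2]$. The intervened system has the unique solution $(\operatorname{Id}-B)^{-1}(M_A\nu+\epsilon)$. Hence there are a constant vector $b$ and a linear function $e$ of $\epsilon$, neither depending on $\nu$, such that

$$R_\nu = b^\top \nu + e, \qquad \mathbb E[R_\nu^2] = b^\top S(\nu)\, b + \mathbb E[e^2]. \tag{2}$$

The cross term vanishes because $e$ is centered and independent of $\nu$. In particular, every intervention $\nu^*$ satisfies

$$\sup_{\nu:\ S(\nu)\,\preceq\, S(\nu^*)} \mathbb E[R_\nu^2] = \mathbb E[R_{\nu^*}^2]. \tag{3}$$

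## 3 Robustness to bounded shifts

### 3.1 One proxy: Stretching the data

**Assumption 2** (One proxy). We observe $W = \beta_W^\top A + \epsilon_W$, where $\epsilon_W$ is centered and independent of $(A,\epsilon)$, and $S(W)$ is invertible.

The dimension of $W$ and the rank of $\beta_W$ are arbitrary.

**Definition 1** (Proxy Anchor Regression; Oberst et al., 2021).

$$\ell_{PAR}(W;\gamma,\lambda) := \ell_{LS}(\gamma) + \lambda\, \mathbb E[RW^\top]\, S(W)^{-1}\, \mathbb E[WR].$$

**Definition 2** (Stretch along the proxy). For a random vector $U$, let $PU := \mathbb E[UW^\top]S(W)^{-1}W$ be its coordinatewise orthogonal projection on the span of the coordinates of $W$. For $\lambda \ge -1$, set

$$TU := (U-PU) + \sqrt{1+\lambda}\; PU.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\Omega_W := \mathbb E[AW^\top]S(W)^{-1}\mathbb E[WA^\top]$. For every $\gamma \in \mathbb R^{d_X}$ and $\lambda \ge -1$,*

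$$\ell_{PAR}(W;\gamma,\lambda) = \sup_{\nu \in C_W(\lambda)} \mathbb E_{do(A:=\nu)}\big[(Y-\gamma^\top X)^2\big],$$

*where $C_W(\lambda) := \{\nu : S(\nu) \preceq S(A) + \lambda\Omega_W\}$. For every $\gamma$, the supremum is attained at $\nu = TA$.*

The idea is that $T$ moves the anchor but fixes the noise $\epsilon$, which is orthogonal to the proxy. This also describes the whole worst-case distribution.

**Proposition 1.** *Under Assumptions 1 and 2, $(TX,TY)$ has the distribution of $(X,Y)$ under $do(A:=TA)$.*

Thus the law of $(X,Y,W)$ determines a worst-case distribution, and Proxy Anchor Regression is ordinary least squares under that distribution. This holds although $\Omega_W$ is in general not identifiable (Oberst et al., 2021, Section B).

### 3.2 Two proxies: Cancelling the anchor

**Assumption 3** (Two proxies). We observe $W = \beta_W^\top A + \epsilon_W$ and $Z = \beta_Z^\top A + \epsilon_Z$, where $\epsilon_W,\epsilon_Z$ are centered and $A,\epsilon,\epsilon_W,\epsilon_Z$ are jointly independent.

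**Assumption 4.** The matrices $\beta_W$ and $\beta_Z$ are square and invertible.

These assumptions make $\mathbb E[ZW^\top] = \beta_Z^\top S(A)\beta_W$ invertible, so the following loss is well defined.

**Definition 3** (Cross-Proxy Anchor Regression; Oberst et al., 2021).

$$\ell_{\times PAR}(W,Z;\gamma,\lambda) := \ell_{LS}(\gamma) + \lambda\, \ell_\times, \qquad \ell_\times := \mathbb E[RW^\top]\, \mathbb E[ZW^\top]^{-1}\, \mathbb E[ZR].$$

**Theorem 2.** *Let Assumptions 1, 3 and 4 hold. For every $\gamma \in \mathbb R^{d_X}$ and $\lambda \ge -1$,*

$$\ell_{\times PAR}(W,Z;\gamma,\lambda) = \sup_{\nu \in C_A(\lambda)} \mathbb E_{do(A:=\nu)}\big[(Y-\gamma^\top X)^2\big],$$

*where $C_A(\lambda) := \{\nu : S(\nu) \preceq (1+\lambda)S(A)\}$. For every $\gamma$, the supremum is attained at $\nu = \sqrt{1+\lambda}\,A$.*

The proxies have separate roles. Some linear combination $a^\top W$ depends on $A$ exactly as $R$ does, so $R-a^\top W$ is pure noise. The second proxy is uncorrelated with that noise, and serves only to identify $a$.

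Our maximizers are random interventions, as both theorems allow. The original proof also yields a constant maximizer. We record this for completeness, though none of our theorems relies on it.

**Proposition 2** (Oberst et al., 2021). *For each $\gamma$, the suprema in Theorems 1 and 2 are also attained at constant interventions.*

## 4 Targeted shifts: Reusing the moment equation

Now fix one intervention $\nu$, with the proxy noise remaining independent of it. Let $\tilde\mu$ and $\tilde\Sigma_W$ be the mean and covariance of $W$ under $do(A:=\nu)$, and let $\Sigma_W$ be its training covariance.

**Definition 4** (Cross-Proxy Targeted Anchor Regression; Oberst et al., 2021). With $a_\gamma := \mathbb E[ZW^\top]^{-1}\mathbb E[ZR]$,

$$\ell_{\times TAR}(\gamma,\alpha) := \ell_{LS}(\gamma) + a_\gamma^\top(\tilde\Sigma_W - \Sigma_W)a_\gamma + (a_\gamma^\top\tilde\mu - \alpha)^2.$$

**Theorem 3.** *Let Assumptions 1, 3 and 4 hold. For every $\gamma \in \mathbb R^{d_X}$ and $\alpha \in \mathbb R$,*

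$$\ell_{\times TAR}(\gamma,\alpha) = \mathbb E_{do(A:=\nu)}\big[(Y-\gamma^\top X-\alpha)^2\big].$$

An intervention changes the mean and variance of the residual exactly as it changes those of $a_\gamma^\top W$. The first two terms of the loss are therefore the test variance, and the third is the squared test bias.

## 5 Discussion and related work

The only earlier proofs of these theorems that we know are those of Oberst et al. (2021, Sections C and D). They are elementary too, but have more parts. Their Theorem 1 rests on three auxiliary propositions, which correspond to the first three rows below. Here the single identity (4) of the supplement does the work of all three.

| Task | Oberst et al. (2021) | This paper |
|---|---|---|
| Relate the penalty to $\Omega_W$ | Expand it in the structural parameters | Loss and bound are the same formula, at $R$ and at $A$ |
| Attain the supremum | Build a vector for each $\gamma$ and check feasibility by Cauchy–Schwarz | $TA$ meets the bound with equality |
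| Show $S(A)+\lambda\Omega_W \succeq 0$ | Schur complement criterion | No separate step, since this matrix is $S(TA)$ |
| Evaluate $\ell_\times$ | Expand three moment matrices and invert a triple product | Use that $R-a^\top W$ is uncorrelated with $Z$ |

One could shorten the second original step by choosing a Gaussian intervention with covariance $S(A)+\lambda\Omega_W$. The first and third steps would still be needed. Choosing $TA$ removes them as well.

The ingredients have clear precedents. For an observed anchor, Rothenhäusler et al. (2021) use the sample version of $T$ to compute their estimator by least squares, and view the transformed sample as artificially perturbed data. Schneider et al. (2023) develop this transformation into a data augmentation method. What we add is that stretching along a *proxy* is still exactly an intervention on the *unobserved* anchor, and that this fact proves Theorem 1.

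The function $a^\top W$ is a linear confounding bridge in the sense of Miao and Tchetgen Tchetgen (2018). Its moment equation is the classical instrumental-variable correction for measurement error (Fuller, 1987). Oberst et al. compute the same coefficient by matrix expansion for their Theorem 3, but do not use it for Theorem 2. In one dimension, the formula for $\ell_\times$ is the signal-variance formula of triple collocation (Stoffelen, 1998).

The monotonicity in (2) and (3) is standard. Besides the papers above, it appears in the work of Shen et al. (2023), Durand et al. (2024) and Berarducci et al. (2026). Those guarantees, like the ones of Jakobsen and Peters (2022) and Londschien (2026), concern observed anchors or environments.

Finally, our proofs use less than the stated assumptions. Theorem 1 needs only that $(A,W)$ is independent of $\epsilon$ and that $S(W)$ is invertible, so the proxy may be nonlinear in $A$. Theorems 2 and 3 need of $Z$ only that it is uncorrelated with $(\epsilon,\epsilon_W)$ and that $\mathbb E[ZW^\top]$ is invertible.

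## Supplementary Materials

- (Section A.1): Proofs of the three theorems, starting from (2) and (3).
- (Section A.2): Proofs of the two propositions, which Section A.1 does not use.

## A Proofs

### A.1 Proof of main results

**Proof of Theorem 1.** For any $U$, the parts $U-PU$ and $PU$ are orthogonal. By Pythagoras,

$$S(TU) = S(U) + \lambda S(PU) = S(U) + \lambda\, \mathbb E[UW^\top]\, S(W)^{-1}\, \mathbb E[WU^\top]. \tag{4}$$

Taking $U = A$ and $U = R$ gives

$$S(TA) = S(A) + \lambda\Omega_W, \qquad \mathbb E[(TR)^2] = \ell_{PAR}(W;\gamma,\lambda).$$

The pair $(A,W)$ is independent of the centered noise $\epsilon$, so $TA$ is an intervention and $Pe = 0$. By linearity,

$$TR = T(b^\top A + e) = b^\top TA + e = R_{TA}.$$

The theorem is now (3) with $\nu^* = TA$. ∎

**Proof of Theorem 2.** Let $a := \beta_W^{-1}b$, so that $a^\top W = b^\top A + a^\top\epsilon_W$. Then $R - a^\top W = e - a^\top\epsilon_W$ is centered and independent of $Z$, which gives

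$$\mathbb E[ZR] = \mathbb E[ZW^\top]\,a. \tag{5}$$

Since $A$, $e$ and $\epsilon_W$ are centered and independent,

$$\ell_\times = \mathbb E[RW^\top]\,a = \mathbb E\big[(b^\top A + e)(b^\top A + a^\top\epsilon_W)\big] = b^\top S(A)\, b.$$

By (2), $\ell_{LS} + \lambda\ell_\times = (1+\lambda)\,b^\top S(A)\,b + \mathbb E[e^2]$ is the risk under $\nu^* = \sqrt{1+\lambda}\,A$. Now apply (3). ∎

**Proof of Theorem 3.** Equation (5) says that $a_\gamma = a$. Under $do(A:=\nu)$, the variables

$$R_\nu = b^\top\nu + e \qquad\text{and}\qquad a^\top W = b^\top\nu + a^\top\epsilon_W$$

have the same mean, and their variances differ by a constant that does not depend on $\nu$. At $\nu = A$ that constant is $\ell_{LS}(\gamma) - a^\top\Sigma_W a$. Hence

$$\mathbb E[R_\nu] = a^\top\tilde\mu, \qquad \operatorname{Var}(R_\nu) = \ell_{LS}(\gamma) + a^\top(\tilde\Sigma_W - \Sigma_W)\,a.$$

Substitute these into $\mathbb E[(R_\nu-\alpha)^2] = \operatorname{Var}(R_\nu) + (\mathbb E[R_\nu]-\alpha)^2$. ∎

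### A.2 Proof of additional results

**Proof of Proposition 1.** The map $T$ is linear, commutes with multiplication by constant matrices, and fixes $\epsilon$. Applying it to (1) shows that $(TX,TY,TH)$ solves (1) with $TA$ in place of $A$. That solution is unique. ∎

**Proof of Proposition 2.** This is the construction of Oberst et al. (2021), written in terms of the maximizer $\nu^*$ from either theorem. Let $\sigma := \mathbb E[(b^\top\nu^*)^2]^{1/2}$. Put $v := \mathbb E[(b^\top\nu^*)\,\nu^*]/\sigma$ if $\sigma > 0$, and $v := 0$ otherwise. Then $b^\top v = \sigma$, so $v$ and $\nu^*$ have the same risk by (2). Cauchy–Schwarz gives $(x^\top v)^2 \le \mathbb E[(x^\top\nu^*)^2]$ for every $x$. Thus $vv^\top \preceq S(\nu^*)$, and $v$ lies in the robustness set. ∎
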